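# Optimal Mutation Strengths for a $(\mu+1)$ ES on the Sphere Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a population-based evolution strategy (ES), every individual commonly carries its own mutation strength. For the $(\mu+1)$ ES with 1/5-rule, the time to halve the distance from the optimum of the Sphere function in $\mathbb R^n$ is known to be $\Theta(\mu n)$. This paper asks how fast the algorithm can be under the best possible adaptation, and whether individual mutation strengths achieve anything that a shared one cannot.

We show that no adaptation decreases the expected logarithm of the distance at a long-run rate above $1/(\mu(n-2))$ per step. We then determine how closely this limit can be approached for large $\mu$ and $n\ge(\ln\mu)^{14}$. If the population shares one mutation strength, however it is controlled, the smallest possible relative loss is $\Theta(1/\ln^2\mu)$. The optimal halving time is $(1+o(1))\,\mu n\ln 2$. With individual mutation strengths, the smallest possible loss drops to $\mu^{-1+o(1)}$. We determine it up to a polylogarithmic factor and give an explicit rule that attains it.

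## 1 Introduction

The convergence of the $(1+1)$ ES is by now well understood. Its best progress rate on the Sphere function, about $0.2025/n$, goes back to Rechenberg [15] (see also Beyer [4]). Rigorous bounds that include the adaptation cover the Sphere function [1] and large classes of convex functions [13]. With a single parent, the question of the optimal mutation strength concerns a single number.

Less is known once there is a population of parents. Jägersküpper and Witt [10] studied a $(\mu+1)$ ES in which every individual has its own mutation strength, adapted by the 1/5-rule. For polynomial $\mu$ and suitable initial strengths, they obtained a halving time of $\Theta(\mu n)$ with unspecified constants. Their upper bound uses only that all strengths are of the right order. Recently, Lengler and Ravi [11] considered the $(\mu+1)$ ES in a model where every mutation changes the fitness according to one fixed normal distribution. They determined its progress up to a factor $O(\log\log\mu)$.

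The algorithm of [10] suggests a question that neither work addresses. It maintains $\mu$ mutation strengths, although on Sphere all individuals are at nearly the same distance from the optimum and face nearly the same landscape. *Is there any use in letting these strengths differ, and what is the best that can be done with them?*

In this paper, we answer this question. No adaptation sustains more than $1/(n-2)$ of logarithmic progress per $\mu$ steps. The best shared mutation strength misses this limit by a fraction $\Theta(1/\ln^2\mu)$. The best individual strengths miss it by a fraction
$$
\frac{\Lambda}{\mu}\,(\ln\mu)^{\pm O(1)},\qquad\text{where}\qquad \Lambda:=2^{\frac12\left(\log_2\frac{\ln\mu}{\ln\ln\mu}\right)^2}=\mu^{o(1)} .
$$
Hence, in high dimension, getting within a fraction $\delta$ of the limit takes a population of size $\exp(\Theta(\delta^{-1/2}))$ in the first case and $\delta^{-1-o(1)}$ in the second. All our lower bounds allow the strengths to depend on the entire history.

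Several ingredients come from the theory of branching random walks with selection. For a *fixed* step distribution, a loss of order $1/\ln^2\mu$ was predicted by Brunet and Derrida [7] and proved, in a generational model, by Bérard and Gouéré [2]. What we add is that no feedback control of a shared strength removes this loss, whereas individual strengths do. We borrow test functions of the form $e^y\sin(hy)$ from [3, 7]. Exponential sums over the population, also with complex exponents, are classical [5], and real ones have been used for runtime bounds in [9, 11].

Giving worse individuals stronger mutations has been analyzed for bit strings by Oliveto, Lehre and Neumann [14]. The effect found here resembles the change from pulled to pushed fronts [6, 16]. In those works the reproduction rate varies, while here it is the same for all individuals.

Section 2 defines the algorithm and its loss, and Section 3 collects the tools. Section 4 proves the general speed limit. Section 5 treats shared mutation strengths and Section 6 individual ones. Section 7 discusses the scope of the results, and a conclusion follows.

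## 2 Fitness Landscape and Algorithm

We minimize $\mathrm{Sphere}(x)=|x|^2$ over $\mathbb R^n$, where $n\ge3$, and put $\nu:=n-2$. Starting from an arbitrary population $x_1,\dots,x_\mu\ne0$, the $(\mu+1)$ ES repeats the following step.

1. Assign mutation strengths $\sigma_1,\dots,\sigma_\mu>0$ to the individuals.
2. Choose $k\in\{1,\dots,\mu\}$ uniformly at random.
3. Add the mutant $x_k+\sigma_kN$ to the population, where $N\in\mathbb R^n$ is a fresh standard normal vector.
4. Discard an individual with the largest function value.

A *strategy* is any rule for line 1. It may be randomized and may use the whole history. The 1/5-rule of [10] is one example. The *normalized strength* of individual $k$ is $s_k:=\nu\sigma_k/|x_k|$. A strategy is *shared* if in every step $\sigma_1=\dots=\sigma_\mu$ or $s_1=\dots=s_\mu$. The common value may change arbitrarily between steps.

Let $d_T$ be the smallest distance from the origin in the population after $T$ steps, and let
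$$
\varepsilon_T:=1-\frac{\mu\nu}{T}\,\mathsf E\ln\frac{d_0}{d_T}.
$$
A limit point $\varepsilon$ of $(\varepsilon_T)$ is called a *loss* of the strategy. It corresponds to a progress of $(1-\varepsilon)/(\mu\nu)$ per step. Our bounds on the loss hold for every limit point and every initial population.

We write $L:=\ln\mu$ and $\ell:=\ln L$. Except in Section 4, we assume that $\mu$ exceeds a suitable absolute constant and that $n\ge L^{14}$. This includes the case $\mu=\mathrm{poly}(n)$ for large $\mu$ and $n$. Asymptotic notation refers to $\mu\to\infty$ and is uniform in $n$, the strategy and the population.

## 3 Preliminaries

We call $|x|^{-\nu}$ the *weight* of $x$. The reason for this exponent is Newton's shell theorem (see [12, Chapter 9]).

**Fact 1** *If $m\in\mathbb R^n$ is isotropically distributed and $x\ne0$, then*
$$\mathsf E|x+m|^{-\nu}=\mathsf E\max\{|x|,|m|\}^{-\nu}\le|x|^{-\nu}.$$

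A mutation of normalized strength $s$ multiplies the weight by a factor distributed as
$$W_s:=|e_1+(s/\nu)N|^{-\nu},$$
where $e_1$ is the first unit vector. By Fact 1, $\mathsf EW_s\le1$. We compare $W_s$ with the log-normal variable $W_s^\circ:=\exp(-sN_1-s^2/2)$, which satisfies
$$
\mathsf E[(W_s^\circ)^\theta]=e^{s^2\theta(\theta-1)/2}\qquad(\theta\in\mathbb C).\tag{1}
$$
For real $\theta$, completing the square shows that exactly half of this expectation comes from the event $\ln W_s^\circ\le(\theta-\frac12)s^2$. We write $\mathsf E[Y;A]$ for $\mathsf E[Y\mathbb 1_A]$.

**Lemma 1** *Let $\mathcal G$ be the event that $|N_1|\le L^2$ and $\bigl||N|^2-n\bigr|\le L^2\sqrt n$. Then $\mathsf P(\mathcal G^c)\le e^{-L^3}$. For $0<s\le2L$, we have $\mathsf E[W_s;\mathcal G]\ge1-e^{-L^3}$, and $|\ln W_s-\ln W_s^\circ|=O(L^{-3})$ on $\mathcal G$.*

**Proof:** Standard normal and $\chi^2$ tail bounds give $\mathsf P(\mathcal G^c)=e^{-\Omega(L^4)}$. On $\mathcal G$, the quantity $a:=2sN_1/\nu+s^2|N|^2/\nu^2$ is $O(L^3/n)$. Hence
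$$\ln W_s=-\tfrac\nu2\ln(1+a)=-sN_1-\tfrac{s^2}2+O(L^4/\sqrt n+L^6/n),$$
and the error is $O(L^{-3})$.

On the event $\mathcal B:=\{|N|^2\le2n\}\supseteq\mathcal G$, the vector $(s/\nu)N$ has length at most $1/2$. Fact 1, applied conditionally on $\mathcal B$, yields $\mathsf E[W_s;\mathcal B]=\mathsf P(\mathcal B)$. Moreover, $W_s\le(1-s|N_1|/\nu)^{-\nu}\le e^{2s|N_1|}$ on $\mathcal B$. By the Cauchy–Schwarz inequality,
$$\mathsf E[W_s;\mathcal B\setminus\mathcal G]\le\bigl(2e^{8s^2}\,\mathsf P(\mathcal G^c)\bigr)^{1/2}=e^{-\Omega(L^4)}.\qquad\square$$

Next, we describe one step in terms of weights. Let $S$ be the total weight of the population, and call $p_k:=|x_k|^{-\nu}/S$ the *share* of individual $k$. Let $X$ be the weight of the mutant divided by $S$. Thus $X=p_kW_{s_k}$ if $k$ is the parent.

After line 3, the shares are $p_1/(1+X),\dots,p_\mu/(1+X)$ and $X/(1+X)$. Let $\rho$ be the smallest of them, so that
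$$\rho\le\min\{X,\ \min\nolimits_kp_k,\ 1/(\mu+1)\}.$$
Line 4 removes this share and divides the others by $1-\rho$. Altogether, $S$ is multiplied by $(1+X)(1-\rho)$.

For a quantity $Y$ determined by the step, let $\mathsf E^*Y$ be $\mu$ times its expectation given the history up to and including line 1. Equivalently, $\mathsf E^*$ sums the conditional expectations over the $\mu$ possible parents. In particular, $\mathsf E^*X\le1$. Define
$$
j(p,s):=p-\mathsf E\ln(1+pW_s),\qquad J:=\sum_kj(p_k,s_k),\qquad R:=-\mathsf E^*\ln(1-\rho).
$$
Roughly, $J$ is the loss due to fluctuations of the total weight, and $R$ is the loss due to discarding.

Finally, fix a loss $\varepsilon$ and a sequence of times $T$ along which $\varepsilon_T\to\varepsilon$. For a bounded process $Y_t$, let $\langle Y\rangle$ be the limit of $\frac1T\sum_{t<T}\mathsf EY_t$ along this sequence. Each proof involves finitely many processes, so these limits exist after passing to a subsequence. If $\Psi$ is a bounded function of the population and $\Delta\Psi$ is its change in one step, telescoping gives
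$$
\langle\mathsf E^*\Delta\Psi\rangle=0.\tag{2}
$$

**Lemma 2** *For every strategy, the following statements hold.*

1. $\varepsilon=\langle J\rangle+\langle R\rangle$.
2. $\mathsf E^*\rho\le R\le\min\{1,2\mathsf E^*\rho\}$ *and* $\frac14\mathsf E^*\min\{X,X^2\}\le J-(1-\mathsf E^*X)\le\mathsf E^*\min\{X,X^2\}$.
3. *For $p\le 1$, the function $j(p,s)$ is non-decreasing in $s$. It is at least $p^2/4$ and at least $\frac14\mathsf E\min\{pW_s,(pW_s)^2\}$.*

**Proof:** We have $\mathsf E^*\Delta\ln S=1-J-R$, and $d_T^{-\nu}\le S\le\mu d_T^{-\nu}$ at time $T$. This gives the first claim. The second claim and the last bound of the third follow from $\rho\le1/(\mu+1)$ and
$$\tfrac14\min\{x,x^2\}\le x-\ln(1+x)\le\min\{x,x^2\}\qquad(x\ge0).$$

A stronger Gaussian mutation is a weaker one followed by an independent isotropic one. By Fact 1 and Jensen's inequality, an isotropic mutation cannot increase the expectation of a concave increasing function of the weight. Hence $j(p,s)$ is non-decreasing in $s$ and at least $p-\ln(1+p)\ge p^2/4$. $\square$

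## 4 Lower Bound on the Runtime

The following bound needs no assumption on $\mu$ or on the fitness function. It supplies the constant in the $\Omega(\mu n)$ bound of [10].

**Theorem 1** *Let $\mu\ge1$ and $n\ge3$. Let the $(\mu+1)$ ES run on an arbitrary function, using isotropic mutations whose distribution may depend on the history and the parent. Fix a point $x^*$ outside the initial population. Let $D_T$ be its distance from the nearest point that is initial or created within $T$ steps. Then*
$$\mathsf E[(D_0/D_T)^\nu]\le\mu(1+1/\mu)^T.$$
*In particular, for every $b>0$, the probability of halving the distance within $\mu(\nu\ln2-\ln\mu-b)$ steps is at most $e^{-b}$.*

**Proof:** Take $x^*=0$. Let $Z_t$ be the total weight of all points that are initial or created within $t$ steps, including the discarded ones. Given the history, the expected weight of the next parent is at most $Z_t/\mu$. By Fact 1, so is that of the next mutant. Hence $\mathsf EZ_T\le(1+1/\mu)^TZ_0$.

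The first claim follows from $D_T^{-\nu}\le Z_T$ and $Z_0\le\mu D_0^{-\nu}$. Markov's inequality then gives $\mathsf P\{D_T\le D_0/2\}\le\mu2^{-\nu}e^{T/\mu}$. $\square$

## 5 Shared Mutation Strengths

In this section, we show that the constant in Theorem 1 is the right one, but that shared strategies approach it only slowly.

**Theorem 2** *Consider the $(\mu+1)$ ES on Sphere.*

1. *Every shared strategy has loss $\Omega(L^{-2})$.*
2. *The strategy $s_1=\dots=s_\mu=\sqrt2$ satisfies $\nu\,\mathsf E\ln(d_0/d_T)\ge(1-O(L^{-2}))\,T/\mu-O(L^6)$ for all $T$. In particular, its loss is $O(L^{-2})$.*
3. *With probability $1-O(1/L)$, this strategy takes $(1\pm O(1/L))\,\mu n\ln2$ steps to halve the distance from the optimum.*

**Proof:** For the first claim, let $h:=1/(2L)$ and $\zeta:=1+\mathrm ih$, and consider the complex number
$$F:=\sum_kp_k^{\zeta}.$$
If $p_k\ge\mu^{-2}$, the argument of $p_k^\zeta$ lies in $[-1,0]$. The other shares sum to at most $2/\mu$, also when there are $\mu+1$ individuals. Since $\cos1>0.54$, we always have $\operatorname{Re}F\ge1/2$ and $|F|\le1$. On this convex set, the principal logarithm and its first two derivatives are bounded.

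Line 3 replaces $F$ by $(F+X^\zeta)/(1+X)^\zeta$. This changes $\log F$ by
$$X^\zeta/F-\zeta X+O(\min\{X,X^2\}).$$
For $X\le1/10$ this is Taylor's formula, and for larger $X$ it holds because every term is $O(X)$. Line 4 replaces the new value $F^+$ by $(F^+-\rho^\zeta)/(1-\rho)^\zeta$, which changes the logarithm by $O(\rho)$. With $\omega_k:=\mathsf E[W_{s_k}^\zeta]$, Lemma 2 gives
$$
\mathsf E^*\Delta\log F=\frac1F\sum_kp_k^\zeta\,\omega_k-\zeta+O(J+R).\tag{3}
$$
Note that $|\omega_k|\le\mathsf EW_{s_k}\le1$.

Let individual 1 be a best one. If all $s_k$ are equal, the first term on the right of (3) is $\omega_1$. Suppose instead that all $\sigma_k$ are equal, and let $g_k$ be the density of $(s_k/\nu)N$. If $p_k\ge\mu^{-2}$, then $1\le s_1/s_k\le e^{2L/\nu}$. The Kullback–Leibler divergence between $g_1$ and $g_k$ is therefore $O(L^2/n)$. As $|g_k-g_1|$ is a radial function, Fact 1 and Pinsker's inequality yield
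$$
|\omega_k-\omega_1|\le\int|e_1+m|^{-\nu}\,|g_k-g_1|(m)\,dm\le\int|g_k-g_1|=O(L/\sqrt n).
$$
The individuals with $p_k<\mu^{-2}$ contribute $O(1/\mu)$.

In both cases, the first term on the right of (3) is thus $\omega_1+O(L^{-6})$. By (2) and Lemma 2,
$$\langle\omega_1\rangle=\zeta+O(\varepsilon+L^{-6}).$$
However, $|\langle\omega_1\rangle|\le1$ and $|\zeta|\ge1+h^2/3$. Hence $\varepsilon=\Omega(L^{-2})$.

For the second claim, we call the logarithm of an individual's weight its *height*. A mutation changes the height by $\xi:=\ln W_{\sqrt2}$. We write $\xi^\circ:=\ln W^\circ_{\sqrt2}$ and note that $\mathsf P\{\xi\ge2\}=\Omega(1)$ by Lemma 1.

Now let $h:=10/L$ and $g(y):=e^y\sin(hy)$. On $[0,\pi/h]$, the function $g$ is maximal at $y^*:=(\pi-\arctan h)/h$. Define $G(y):=0$ for $y\le0$ and $G(y):=g(\min\{y,y^*\})$ for $y>0$. Then $G$ is non-decreasing, $G$ and $G'$ are at most $\mu^{1/3}$, and $G\ge g$ on $[-\pi/h,2\pi/h]$. Put $\Gamma(y):=\mathsf EG(y+\xi)$. We first show that, for an absolute constant $C$,
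$$
G'(y)\le(1+Ch^2)\,\Gamma(y-1/\mu)\qquad(y\ne0).\tag{4}
$$

Only $0<y<y^*$ needs attention. On $\mathcal G$ we have $\xi-1/\mu\ge\xi^\circ-h^2$. Also, $y-h^2+\xi^\circ$ lies in $[-\pi/h,2\pi/h]$ unless $|\xi^\circ|\ge L/4$. Therefore
$$
\Gamma(y-1/\mu)\ge\mathsf Eg(y-h^2+\xi^\circ)-e^{-\Omega(L^2)}=e^{y-2h^2}\sin(hy+h-h^3)-e^{-\Omega(L^2)},
$$
where we used (1) with $\theta=1+\mathrm ih$. Since $g'(y)=\sqrt{1+h^2}\,e^y\sin(hy+\arctan h)$, we obtain
$$G'(y)\le(1+O(h^2))\,\Gamma(y-1/\mu)+O(h^3e^y).$$
In addition, $\Gamma(y-1/\mu)\ge\mathsf P\{\xi\ge2\}\,G(y+1)=\Omega(he^y)$. This absorbs the last term and proves (4).

We divide the run into phases. Each has a first part of $\lceil\mu L^4\rceil$ steps and a second part of $\lceil\mu L^6\rceil$ steps. Let $z$ be the best height at the start of a phase. While $i<\mu$ individuals have height at least $z$, a step increases their number with probability $\Omega(i/\mu)$. As in the takeover argument of [10], all individuals have height at least $z$ after an expected number of $O(\mu L)$ steps. By Markov's inequality, this happens within the first part with probability $1-O(L^{-3})$. Assume that it does.

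Let $v:=(1-2h^2)/(1+Ch^2)$. After $t$ steps of the second part, we measure heights from the level $z-1+vt/\mu$. Let $U_t$ be the sum of $G$ over these relative heights. With $U^*:=\mu/L^4$, we have $U_0\ge\mu G(1)\ge U^*$.

Consider one step, and let $y_1,\dots,y_\mu$ be the old heights measured from the new level. Then $U_{t+1}-U_t=I-D_1-D_2$, where $I$ is the $G$-value of the mutant, $D_2$ is that of the discarded individual, and
$$D_1:=\sum_k\bigl(G(y_k+v/\mu)-G(y_k)\bigr).$$
Given the history, $\mathsf EI=\frac1\mu\sum_k\Gamma(y_k)$. Since $\Gamma$ is non-decreasing, (4) implies $D_1\le(1-2h^2)\,\mathsf EI$.

Suppose that $U_t\le2U^*$. Then $D_2\le\min_kG(y_k)\le2L^{-4}$. Moreover, $D_2=0$ unless all $y_k$ are positive, in which case $\mathsf EI=\Omega(h)$. In either case $D_2\le h^2\,\mathsf EI$. Both $I$ and $D_1+D_2$ lie in $[0,2\mu^{1/3}]$. For $\lambda:=\mu^{-1/2}$, the inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, yields
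$$
\mathsf E\bigl[e^{-\lambda(U_{t+1}-U_t)}\mid\text{history}\bigr]\le1-\lambda h^2\,\mathsf EI+4\lambda^2\mu^{1/3}\,\mathsf EI\le1 .
$$
If instead $U_t>2U^*$, then $U_{t+1}\ge U^*$. By induction, $\mathsf Ee^{-\lambda U_t}\le(t+1)e^{-\lambda U^*}$.

Hence $U_t>0$ at the end of the phase with probability $1-O(L^{-3})$. In that case, the best height has grown by at least $vL^6-1$. As the best height never decreases, summing over the completed phases proves the second claim.

For the third claim, the lower bound is Theorem 1 with $b=n/L$. For the upper bound, let
$$T:=\lceil(1+1/L)\mu\nu\ln2\rceil,\qquad Y:=T/\mu+L-\nu\ln(d_0/d_T).$$
Theorem 1 gives $\mathsf Ee^{-Y}\le1$, and the second claim gives $\mathsf EY=O(n/L^2)$. Thus $\mathsf E\max\{Y,0\}=O(n/L^2)$. If the distance has not been halved by time $T$, then $Y\ge(\nu\ln2)/L$. By Markov's inequality, this has probability $O(1/L)$. $\square$

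## 6 Individual Mutation Strengths

Recall that $\Lambda=2^{(\log_2(L/\ell))^2/2}$. This grows faster than every power of $L$ and more slowly than every power of $\mu$.

We first explain informally where $\Lambda$ comes from. To keep $J$ small, the weight must be spread over many individuals, say with shares of about $q$. To keep $R$ small, the share of the worst individual must be negligible. An individual whose share has fallen to $qe^{-\tau}$ can use $s^2\approx2\tau$. Its expected contribution then comes from rare mutants with share roughly $q$.

Its typical mutant, however, has share about $qe^{-2\tau}$. Such a mutant is almost worthless, yet it occupies a place in the population and reproduces in turn. Counting these descendants leads to a recursion in which the depth $\tau$ doubles. The result is about $\Lambda/q$ individuals, and they must fit into $\mu$ places.

The next theorem shows that no strategy avoids this cost.

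**Theorem 3** *Every strategy on Sphere has loss at least $\Lambda L^{-O(1)}/\mu$.*

**Proof:** We may assume $\varepsilon\le\mu^{-2/3}$. Let $q:=\max\{1000\varepsilon,1/\mu\}$ and
$$M(\theta):=\sum_k(p_k/q)^\theta\qquad(0<\theta\le1).$$
Then $M(1)=1/q$, and $M(\theta)\le\mu^{1-\theta}q^{-\theta}\le\mu$ by concavity.

Fix $\theta\le1/2$ and put $H(x):=\bigl(x/(q(1+x))\bigr)^\theta$. Since $(1+X)^{-\theta}\ge1-\theta X$, we have
$$\Delta M(\theta)\ge-\theta X M(\theta)+H(X)-(\rho/q)^\theta .$$
Lemma 2 gives $\mu\langle\rho\rangle\le\varepsilon\le q$. By Jensen's inequality, $\langle\mathsf E^*(\rho/q)^\theta\rangle\le\mu^{1-\theta}$. Thus (2) implies
$$
\langle\mathsf E^*H(X)\rangle\le\theta\langle M(\theta)\rangle+\mu^{1-\theta}.\tag{5}
$$

We claim that for every share $p$ and every $s>0$,
$$
(p/q)^{2\theta}\le10\,\mathsf EH(pW_s)+10\,j(p,s)/q^2+\mu^{-\theta/2}.\tag{6}
$$
Write $p=qe^{-\tau}$. If $\tau\le0$, the claim follows from $j(p,s)\ge p^2/4$. If $\tau\ge L/4$, the last term suffices. For $0<\tau<L/4$, there are two cases.

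- Suppose $s^2\le2\tau$. The event $\mathcal G\cap\{N_1\le0\}$ has probability at least $1/3$. On this event, $pW_s\ge qe^{-2\tau-1}$ by Lemma 1. Since $H$ is increasing,
$$\mathsf EH(pW_s)\ge\tfrac13\bigl(e^{-2\tau}/(2e)\bigr)^\theta\ge e^{-2\theta\tau}/10 .$$
- Suppose $s^2>2\tau$. Let $r:=\sqrt{2\tau}$ and $A:=\{W_r^\circ\le e^{3\tau}\}$. By (1) and the remark after it, $\mathsf E[(pW_r^\circ)^2;A]=q^2/2$. On $A$, we have $pW_r^\circ\le q\mu^{1/2}\le1/2$. Lemmas 1 and 2 give
$$j(p,s)\ge j(p,r)\ge\tfrac14(1-o(1))\bigl(q^2/2-e^{-L^3}\bigr)\ge q^2/10.$$
This suffices because $(p/q)^{2\theta}\le1$.

Summing (6) over the population and using (5) and $\langle J\rangle\le\varepsilon$, we obtain
$$
\langle M(2\theta)\rangle\le10\,\theta\langle M(\theta)\rangle+10\,\varepsilon/q^2+11\mu^{1-\theta/2}.
$$

We apply this for $\theta=2^{-1},\dots,2^{-\kappa}$, where $\kappa$ is the largest integer with $2^{\kappa+1}\le L/\ell$. Let $b_i:=10^i2^{-i(i+1)/2}$, and note that $\sum_{i\ge0}b_i<50$. Then
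$$
\frac1q\le b_\kappa\mu+\frac{500\varepsilon}{q^2}+11\mu\sum_{i=1}^\kappa b_{i-1}\,\mu^{-2^{-i-1}} .
$$
The second term is at most $1/(2q)$. For $i=\kappa-a$, we have $b_{i-1}\le b_\kappa L^{a+1}$ and $\mu^{-2^{-i-1}}\le L^{-2^a}$. Since $2^a\ge a+1$, every summand is at most $b_\kappa$. Consequently,
$$\frac1{2q}\le(1+11\kappa)\,b_\kappa\,\mu\le\frac{\mu L^{O(1)}}{\Lambda}.$$
For large $\mu$, this rules out $q=1/\mu$. Hence $q=1000\varepsilon$, and the theorem follows. $\square$

This bound is attained by a rule without memory. Let $\eta:=1/\ell$ and $q:=\Lambda L^{c}/\mu$, where $c$ is a sufficiently large absolute constant. In every step, choose
$$
s_k^2:=\tfrac12+(2-\eta)\,\tau_k,\qquad\text{where}\quad\tau_k:=\max\{0,\ln(q/p_k)\}.\tag{7}
$$
The leading individuals thus mutate more cautiously than under the shared strength $\sqrt2$, and those far behind mutate much more strongly.

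**Theorem 4** *The strategy (7) on Sphere has loss at most $\Lambda L^{O(1)}/\mu$.*

**Proof:** By Lemma 2, it suffices to show that $\langle J\rangle$ and $\langle R\rangle$ are at most $qL^{O(1)}$. Let $u(p):=\min\{1,p/q\}$, so that $u(p_k)=e^{-\tau_k}$. Put
$$m(\theta):=\sum_ku(p_k)^\theta\qquad(0<\theta\le1).$$
This is non-increasing in $\theta$ and at most $\mu^{1-\theta}q^{-\theta}$. Define
$$\gamma:=2-\eta/2,\qquad y_i:=\gamma^{-i}L/\ell,\qquad\theta_i:=1/(1+y_i).$$
Let $\kappa=O(\ell)$ be the first index with $y_\kappa\le1/L$. Then $m(\theta_\kappa)\le(\mu q)^{1/L}/q\le e/q$. With $\theta':=\gamma\theta/(1+(\gamma-1)\theta)$, we have $\theta_i'=\theta_{i+1}$.

We use three estimates, which are proved in Lemma 3 below:
$$\mathsf E^*[u(X)^\theta]\le2m(\theta')+1/\mu\qquad(\theta_0\le\theta<1),\tag{8}$$
$$\mathsf E^*\min\{X,1\}\ge1/3,\tag{9}$$
$$\langle J\rangle=O\bigl(q^2\langle m(\eta)\rangle+\mu^{-3}\bigr).\tag{10}$$

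We begin with the change of $m(\theta)$ in one step. Let $m^-(\theta)$ be the part of $m(\theta)$ that comes from shares at most $q$. There are at most $1/q$ other individuals, so $m^-(\theta)\ge m(\theta)-1/q$. Since $(1+X)^{-\theta}\le1-\frac\theta2\min\{X,1\}$, line 3 increases $m(\theta)$ by at most
$$u(X)^\theta-\tfrac\theta2\min\{X,1\}\,m^-(\theta).$$

Line 4 does not increase $m(\theta)$, because $u(p)^\theta/p$ is non-increasing in $p$. Indeed, this monotonicity implies that the discarded individual accounts for at least a fraction $\rho$ of the sum. It also implies that each remaining term grows by a factor of at most $1/(1-\rho)$.

Now let $a_0:=1$ and $a_{i+1}:=24a_i/\theta_{i+1}$. With all sums ranging over $0\le i<\kappa$, define
$$
V:=\sum_ia_i\,m(\theta_i),\qquad B:=\sum_ia_i,
$$
$$
I:=\sum_ia_i\,u(X)^{\theta_i},\qquad D:=\tfrac12\min\{X,1\}\sum_ia_i\theta_i\,m^-(\theta_i).
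$$
We have shown that $\Delta V\le I-D$. By (8) and (9),
$$
\begin{aligned}
\mathsf E^*[I-D]&\le\sum_ia_i\Bigl(2m(\theta_{i+1})-\frac{\theta_i}6m(\theta_i)\Bigr)+\frac{2B}q\\
&\le-\frac1{12}\sum_ia_i\theta_i\,m(\theta_i)+\frac{8B}q .
\end{aligned}\tag{11}
$$
The second line uses $2a_i=a_{i+1}\theta_{i+1}/12$ and $m(\theta_\kappa)\le e/q$.

To estimate $B$, let $i<\kappa$ satisfy $y_i\ge1$. Then
$$
\frac B{a_i\theta_i}\le\kappa\,24^\kappa\prod_{r=0}^{\kappa-1-i}(1+y_i\gamma^{-r})\le L^{O(1)}\exp\Bigl(\frac{\ln^2y_i}{2\ln\gamma}\Bigr).\tag{12}
$$
Here we used $1+x\le2\max\{1,x\}$ and compared $\sum_{r\ge1}\max\{0,\ln y_i-r\ln\gamma\}$ with the corresponding integral. Since $\ln\gamma=\ln2-O(1/\ell)$, the case $i=0$ gives $B\le\Lambda L^{O(1)}$. Note that $B$ does not depend on $c$.

Next, let $i$ be the last index with $\theta_i\le\eta$. Then $1\le y_i\le2\ell$. By (2), (11) and (12),
$$\langle m(\eta)\rangle\le\langle m(\theta_i)\rangle\le\frac{96B}{a_i\theta_iq}\le\frac{L^{O(1)}}q.$$
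Together with (10), this proves $\langle J\rangle\le qL^{O(1)}$.

It remains to bound $\langle R\rangle$. Let $V^*:=192B/(\theta_0q)$, and choose $c$ so large that $2V^*\le\mu L^{-3}$. If $V\le2V^*$, then $m(\theta_0)\le\mu L^{-3}$, so the smallest share $p$ satisfies $u(p)^{\theta_0}\le L^{-3}$. As $\theta_0\le\ell/L$, this implies $p\le\mu^{-3}$ and hence $R\le2\mu^{-2}$. Since always $R\le1$,
$$
\langle R\rangle\le2\mu^{-2}+\langle\mathbb 1_{\{V>2V^*\}}\rangle.\tag{13}
$$

Let $\psi$ be the convex non-decreasing function that vanishes on $[0,V^*]$ and has derivative $\min\{1,x/V^*-1\}$ at $x\ge V^*$. Its derivative is Lipschitz with constant $1/V^*$, and $\psi$ is linear on $[2V^*,\infty)$. Since $D\le V/2$, we get
$$
\Delta\psi(V)\le\psi'(V)(I-D)+\mathbb 1_{\{V\le4V^*\}}\frac{I^2+D^2}{2V^*}.
$$

For $V\ge V^*$, (11) gives $\mathsf E^*[I-D]\le-\theta_0V^*/24$. For $V\le4V^*$, the bound $I\le B$ and (8) give
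$$\mathsf E^*[I^2]\le B(2V+B)\le9BV^*,$$
and Lemma 2 gives
$$\mathsf E^*[D^2]\le4(V^*)^2\,\mathsf E^*[\min\{X,1\}^2]\le16(V^*)^2J.$$
Applying (2) to $\psi(V)$ and dividing by $V^*$, we obtain
$$
\frac{\theta_0}{24}\,\langle\mathbb 1_{\{V>2V^*\}}\rangle\le\frac{9B}{2V^*}+8\langle J\rangle\le qL^{O(1)} .
$$
As $\theta_0\ge1/L$, inequality (13) yields $\langle R\rangle\le qL^{O(1)}$. $\square$

To complete the argument, we verify the three estimates.

**Lemma 3** *Under the strategy (7), the estimates (8), (9) and (10) hold.*

**Proof:** Call an individual *deep* if $\tau_k>L^2$. The deep individuals have total share at most $\mu e^{-L^2}$. All others have $s_k\le2L$, so Lemma 1 applies to them.

For (8), consider a parent with parameters $p$, $\tau$ and $s$. If $\tau=0$, then $u(X)^\theta\le1=u(p)^{\theta'}$. If the parent is deep, Jensen's inequality gives $\mathsf E[u(X)^\theta]\le e^{-\theta\tau}\le\mu^{-2}$. Otherwise, we use Lemma 1, (1) and $s^2/2\ge(\gamma-1)\tau$ to obtain
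$$
\mathsf E[u(X)^\theta]\le2e^{-\tau\theta(1+(\gamma-1)(1-\theta))}+e^{-L^3}\le2u(p)^{\theta'}+\mu^{-2}.
$$
The last step holds because
$$\bigl(1+(\gamma-1)(1-\theta)\bigr)\bigl(1+(\gamma-1)\theta\bigr)=\gamma+(\gamma-1)^2\theta(1-\theta)\ge\gamma.$$
Summing over the parents proves (8).

For (9), observe that $pe^{s^2/2}\le e^{1/4}pe^\tau=e^{1/4}\max\{p,q\}\le e^{1/4}$. Half of the expectation of $pW_s^\circ$ comes from the event $W_s^\circ\le e^{s^2/2}$. Hence
$$\mathsf E\min\{pW_s^\circ,1\}\ge e^{-1/4}p/2>0.38\,p.$$
Applying Lemma 1 and summing over the parents that are not deep proves (9).

For (10), let $Q:=\sum_kp_k^2$. Let $\mathcal A$ be the event that the parent is not deep and $\mathcal G$ occurs. Lemma 1 and (1) give
$$
\mathsf E^*[X;\mathcal A]\ge1-\mu^{-3},\qquad\mathsf E^*[X^2;\mathcal A]\le1.7\,\bigl(Q+q^2m(\eta)\bigr).\tag{14}
$$
For the second bound, note that $p^2e^{s^2}$ equals $\sqrt e\,p^2$ if $p\ge q$ and $\sqrt e\,q^2u(p)^\eta$ otherwise, where $\sqrt e<1.65$. The first bound implies $\mathsf E^*[X;\mathcal A^c]\le\mu^{-3}$. By Lemma 2,
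$$
J\le1-\mathsf E^*[X;\mathcal A]+\mathsf E^*[X^2;\mathcal A]\le1.7\,\bigl(Q+q^2m(\eta)\bigr)+\mu^{-3}.\tag{15}
$$

We now bound $\langle Q\rangle$. Line 3 changes $Q$ to $Q^+:=(Q+X^2)/(1+X)^2$. We have
$$
Q^+-Q\le\frac{X(X-2Q)}{(1+X)^2}\le\frac{X(X-2Q)}{(1+2Q)^2},
$$
as one checks separately for $X\ge2Q$ and $X<2Q$. We also have $Q^+-Q\le\min\{X,X^2\}$. We use the first bound on $\mathcal A$ and the second on $\mathcal A^c$. Since $1\le(1+2Q)^2\le9$, it follows from (14) that
$$\mathsf E^*[Q^+-Q]\le-Q/40+1.7\,q^2m(\eta)+\mu^{-3}.$$

Line 4 multiplies $Q^+$ by at most $(1-\rho)^{-2}\le1+3\rho$. By Lemma 2, its contribution to $\mathsf E^*\Delta Q$ is at most $3Q\,\mathsf E^*\rho+12J/\mu$. Since $q\ge1/\mu$, we have
$$\rho\le\min\{X,1/\mu\}\le(q/\mu)^{1/2}u(X)^{1/2}.$$
For $\theta=1/2$, the exponent $\theta'$ is at least $3/5$. Therefore (8) yields
$$
\mathsf E^*\rho\le(q/\mu)^{1/2}\bigl(2\mu^{2/5}q^{-3/5}+1/\mu\bigr)=O\bigl((\mu q)^{-1/10}\bigr)=o(1).
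$$

Combining these bounds with (15), we get
$$\mathsf E^*\Delta Q\le-Q/50+2q^2m(\eta)+2\mu^{-3}.$$
By (2), $\langle Q\rangle\le100\,(q^2\langle m(\eta)\rangle+\mu^{-3})$. Inserting this into (15) proves (10). $\square$

## 7 Discussion

Theorems 1 and 2 determine the price of the population on Sphere. For large $\mu$ and $n$, the optimally adapted $(\mu+1)$ ES is slower than the optimally adapted $(1+1)$ ES by a factor of about $0.2025\,\mu$. Individual mutation strengths do not change this leading term, but they improve the second-order term from $1/\ln^2\mu$ to almost $1/\mu$. These statements are asymptotic, and we make no claim about the rule (7) for small populations.

The obstacle for shared strategies is not specific to Gaussian mutations. For equal normalized strengths, the proof of the first claim of Theorem 2 uses only that the weight factor has the same distribution for all parents and has mean at most 1. It therefore applies in every dimension $n\ge3$ to every isotropic mutation that is scaled with the parent's distance from the optimum.

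In contrast, our derivation of $\Lambda$ relies on the log-normal shape of the weight factor. By de Bruijn's formula [8], the number of partitions of an integer $K$ into powers of two has logarithm $\ln^2(K/\ln K)/(2\ln2)+O(\ln K)$. So, up to a polylogarithmic factor, the optimal loss is the number of such partitions of $\lfloor\ln\mu\rfloor$, divided by $\mu$.

The strategies in Theorems 2 and 4 use the distances $|x_k|$. On Sphere these can be computed from the function values, but they are not directly available to a rule based on comparisons. Theorems 1 and 3 do cover such rules. We leave open how small a loss they can achieve, and what the exact rate of the 1/5-rule of [10] is.

## Conclusion

We have determined the best progress rate of the $(\mu+1)$ ES on the Sphere function over all ways of choosing its mutation strengths, for large populations in high dimension. The limit is $1/(\mu(n-2))$ per step. A shared mutation strength loses a fraction $\Theta(1/\ln^2\mu)$ of it even under optimal feedback. Individual mutation strengths reduce the loss to $\Lambda/\mu$ up to polylogarithmic factors, and no strategy does better. Thus, even on Sphere, there is a provable reason for each individual to have a mutation strength of its own.

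## References

[1] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule. arXiv:1802.03209, 2018.

[2] J. Bérard and J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics*, 298:323–342, 2010.

[3] J. Berestycki, N. Berestycki, and J. Schweinsberg. The genealogy of branching Brownian motion with absorption. *Annals of Probability*, 41:527–618, 2013.

[4] H.-G. Beyer. *The Theory of Evolution Strategies.* Springer, 2001.

[5] J. D. Biggins. Uniform convergence of martingales in the branching random walk. *Annals of Probability*, 20:137–151, 1992.

[6] G. Birzu, O. Hallatschek, and K. S. Korolev. Fluctuations uncover a distinct class of traveling waves. *Proceedings of the National Academy of Sciences*, 115:E3645–E3654, 2018.

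[7] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56:2597–2604, 1997.

[8] N. G. de Bruijn. On Mahler's partition problem. *Indagationes Mathematicae*, 10:210–220, 1948.

[9] B. Doerr. Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift. arXiv:2005.00853, 2020.

[10] J. Jägersküpper and C. Witt. Runtime analysis of a $(\mu+1)$ ES for the Sphere function. Technical Report CI-197/05, SFB 531, Universität Dortmund, 2005. Conference version in *Proceedings of GECCO '05*.

[11] J. Lengler and R. R. Ravi. Runtime analysis of the $(\mu+1)$-ES in a homogenous progress model. arXiv:2606.13323, 2026.

[12] E. H. Lieb and M. Loss. *Analysis.* American Mathematical Society, 2nd edition, 2001.

[13] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467, 2022.

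[14] P. S. Oliveto, P. K. Lehre, and F. Neumann. Theoretical analysis of rank-based mutation – combining exploration and exploitation. In *Proceedings of the IEEE Congress on Evolutionary Computation (CEC '09)*, 2009.

[15] I. Rechenberg. *Evolutionsstrategie: Optimierung technischer Systeme nach Prinzipien der biologischen Evolution.* Frommann-Holzboog, 1973.

[16] J. Tourniaire. A branching particle system as a model of semi pushed fronts. arXiv:2111.00096, 2021.
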